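\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\LL}{\mathbb L}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\Obs}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\title{The Kalman rank condition for the boundary null-controllability\\ of coupled Stokes systems in plane domains with rippled walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ Stokes systems in a smooth, bounded, simply connected plane domain, coupled by a constant positive-definite viscosity matrix and a constant zero-order matrix. They are driven by $m$ boundary controls, each supported in its own measurable subset of the wall, of positive length. We give an explicit class of domains, dense in the $C^\infty$ topology, in which every such system is null-controllable in any time if and only if a Kalman rank condition holds. No arithmetic condition on the coefficients and no geometric condition on the control sets is needed. The cost is at most $C_\eps\exp(C_\eps/T^{1+\eps})$ for every $\eps>0$. The criterion is false in the disc. In every smooth, bounded, simply connected plane domain, we show that the Fattorini test characterizes null-controllability under a non-resonance assumption, which covers equal viscosities. The proofs use two facts. The wall stress of a plane no-slip flow is the trace of a holomorphic function, and tiny ripples of the wall transfer information on the spectrum of the flow to this trace.
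\end{abstract}

\section{Introduction}

For coupled parabolic equations with constant coefficients and distributed controls, null-controllability is decided by a Kalman rank condition, see \cite{LZ19} and its references. Such a criterion was obtained for coupled Stokes systems in \cite{TTW23,TTW24}. Using the spectral inequality of \cite{CSL16,CSSZ20}, Le Balc'h and de Teresa \cite{LBT25} proved it for any positive-definite viscosity matrix and for controls acting on different measurable sets, with cost $Ce^{C/T}$. See \cite{CFS25,CLB26} for later developments. In their theorem the position of the control sets plays no role. We ask whether this can remain true when the sets are moved to the wall.

What is known for coupled heat equations suggests that it cannot. On an interval, boundary controllability requires additional conditions linking different eigenvalues \cite{FGT10,ABGT11}. With distinct diffusion coefficients there may be a positive or infinite minimal time, of arithmetic origin \cite{ABGT14}. In higher dimension, the published null-controllability results that we know rely on a product structure \cite{BBGO14} or on a geometric control condition \cite{AL13}. Measurable boundary sets have been treated for a single heat equation \cite{AEWZ14,CLL26}. We know of no result on coupled Stokes systems with fewer boundary controls than fluids. We show that the answer is nevertheless positive in a dense class of plane domains.

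Throughout, $\Omega\subset\R^2$ is bounded and simply connected, with $C^\infty$ boundary and outward normal $\nu$. The sets $\Sigma_1,\dots,\Sigma_m\subset\partial\Omega$ are measurable, of positive length. For $1\le i\le n$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty^{(i)}-\sum_{k=1}^nd_{i,k}\Delta y^{(k)}+\nabla\mathsf p^{(i)}+\sum_{k=1}^nq_{i,k}y^{(k)}=0&\text{in }(0,T)\times\Omega,\\
\nabla\cdot y^{(i)}=0&\text{in }(0,T)\times\Omega,\\
y^{(i)}=\sum_{j=1}^mr_{i,j}v^{(j)}1_{\Sigma_j}&\text{on }(0,T)\times\partial\Omega,\\
y^{(i)}(0,\cdot)=y_0^{(i)}&\text{in }\Omega.
\end{array}\right.
\end{equation}
The matrices $D=(d_{i,k})$, $Q=(q_{i,k})$ and $R=(r_{i,j})$ are real and constant, and $\langle DX,X\rangle>0$ for $X\in\R^n\setminus\{0\}$. The matrix $D$ need not be symmetric or diagonalizable. The controls take values in
\[
\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m,\qquad \mathcal U_j=\Big\{v\in L^2(\Sigma_j)^2\ ;\ \int_{\Sigma_j}v\cdot\nu=0\Big\}.
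\]

Let $\mathcal H$ be the space of divergence-free fields of $L^2(\Omega)^2$ that are tangent to $\partial\Omega$, and let $\mathbb P$ be the Leray projector. Let $\A=-\mathbb P\Delta$ be the Dirichlet Stokes operator, with eigenvalues $(\gamma_p)_{p\ge1}$ and real orthonormal eigenfunctions $(\phi_p)_{p\ge1}$. For $u\in\mathcal D(\A)$, write $\A u=-\Delta u+\nabla\mathsf p$. The \emph{wall stress} of $u$ on $\Sigma_j$ is
\[
\mathcal S_ju=(\partial_\nu u-\mathsf p\,\nu)|_{\Sigma_j}\in\mathcal U_j,\qquad\text{where }\int_{\Sigma_j}\mathsf p=0.
\]
Put $\LL=D\A+Q$ and $B=DR$, and let $b_1,\dots,b_m$ be the columns of $B$. For $\varphi\in\mathcal D(\A)^n$, set
\[
b_j\cdot\varphi=\sum_{i=1}^nB_{i,j}\varphi^{(i)},\qquad \Obs\varphi=\big(\mathcal S_j(b_j\cdot\varphi)\big)_{1\le j\le m}\in\mathcal U.
\]
By Green's formula, $Y=\mathbb Py$ satisfies
\begin{equation}\label{abs}
Y'+\LL Y=-\Obs^*v,\qquad Y(0)=y_0.
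\end{equation}
The remainder $y(t)-Y(t)$ is the potential flow with the prescribed normal trace, so it vanishes when $v(t)=0$. We take \eqref{abs} as the definition of the solution. It is well posed in $\mathcal X=(\mathcal D(\A)^n)'$, where $\Obs^*$ is a bounded control operator.

\begin{definition}
System \eqref{sys} is \emph{null-controllable at time $T$} if, for each $y_0\in\mathcal H^n$, some $v\in L^2(0,T;\mathcal U)$ gives $Y(T)=0$.
\end{definition}

The controls that we construct vanish near $T$, so that $y$ itself comes to rest. The Kalman condition is that of \cite{LBT25}, with $B$ in place of $R$:
\begin{equation}\label{kal}
\operatorname{rank}\big[B\mid(\gamma_pD+Q)B\mid\dots\mid(\gamma_pD+Q)^{n-1}B\big]=n\qquad\forall p\ge1.
\end{equation}

Let $\DD$ be the unit disc and $\TT$ its boundary. Any conformal map $\Phi:\DD\to\Omega$ extends to a smooth diffeomorphism between the closures.

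\begin{definition}
The domain $\Omega$ is \emph{rippled} if $\Phi$ can be chosen so that, for some polynomial $P$,
\begin{equation}\label{rip}
\Phi'(z)=P(z)+\sum_{q\ge1}a_qz^{K_q},\qquad K_q=2^{q^2},\quad a_q=2^{-q^4}.
\end{equation}
\end{definition}

The choice $P=1$ gives an example, because then $\re\Phi'>0$ on $\overline\DD$. The tails of the series tend to zero in $C^\infty(\overline\DD)$, and the Taylor polynomials of any $\Phi$ converge to $\Phi$ in that space. Hence every domain considered here is a $C^\infty$ limit of rippled ones.

Our main result is the following.

\begin{theorem}\label{th1}
Let $\Omega$ be rippled. For all $n,m,D,Q,R$ and $\Sigma_1,\dots,\Sigma_m$ as above, and all $T>0$, system \eqref{sys} is null-controllable at time $T$ if and only if \eqref{kal} holds. In that case, for every $\eps>0$ there is $C$, independent of $T$ and $y_0$, such that the control can be chosen with
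\begin{equation}\label{cost}
\|v\|_{L^2(0,T;\mathcal U)}\le C\exp(C/T^{1+\eps})\|y_0\|_{\mathcal H^n}.
\end{equation}
\end{theorem}

Without ripples we need an assumption on the matrices. We call $(D,Q)$ \emph{non-resonant} if
\begin{itemize}
\item distinct eigenvalues of $D$ have distinct arguments, and
\item as $\gamma\to+\infty$, the eigenvalues of $\gamma D+Q$ stay within a bounded distance of those of $\gamma D$.
\end{itemize}
The second property holds if $D$ is diagonalizable over $\Cx$ or commutes with $Q$. In particular, $(dI,Q)$ is non-resonant for every $Q$. The \emph{Fattorini test} (see \cite{Oli14}) is the condition, on complex-valued $\varphi$,
\begin{equation}\label{fat}
\LL^*\varphi=\lambda\varphi,\quad\Obs\varphi=0\quad\Longrightarrow\quad\varphi=0\qquad(\lambda\in\Cx).
\end{equation}

\begin{theorem}\label{th2}
Let $\Omega$ be any smooth, bounded, simply connected plane domain, and let $(D,Q)$ be non-resonant. Then \eqref{sys} is null-controllable at time $T>0$ if and only if \eqref{fat} holds, and the cost then satisfies \eqref{cost}. Moreover, \eqref{kal} implies \eqref{fat} for all but finitely many $\lambda$.
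\end{theorem}

Some comments are in order.
\begin{enumerate}
\item In Theorem \ref{th1} one domain serves all systems. Eigenvalues coming from different $p$ may coincide or be arbitrarily close, and no minimal time appears.
\item Theorem \ref{th1} is false in the disc, and Theorem \ref{th2} is false there without non-resonance. See Case 3 in Section \ref{s2}.
\item The cost is always at least $e^{c/T}$ for small $T$ (Proposition \ref{lower}). We do not decide whether $\eps=0$ is allowed in \eqref{cost}.
\item Rippled domains are dense, but we do not claim that Theorem \ref{th1} holds generically. Three-dimensional and multiply connected domains are not covered.
\end{enumerate}

The method of \cite{LBT25} rests on a spectral inequality for arbitrary sums of eigenfunctions, which is not available at the wall. We replace it in three steps. First, wall vorticity and pressure are the boundary values of conjugate harmonic functions, so an observation on $\Sigma_j$ propagates to the whole wall. Second, a ripple of frequency $K$ copies the wall vorticity of $\phi_p$ to the frequencies near $K$, with a factor that depends on $\gamma_p/K^2$. The stress of $u$ therefore gives information on $\A u,\A^2u,\dots$ at the wall. Third, analyticity in time reduces the problem to fields whose spectrum lies in at most $n$ short intervals. A fixed number of powers of $\A$ separates these intervals, and the Rellich identity applies to each.

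Several ideas are borrowed. The conjugacy of vorticity and pressure is classical for steady plane Stokes flow, and the pressure attached to a no-slip field is the Stokes pressure of \cite{LLP07}. The identity of \cite{Rel40} was applied to spectral clusters of the Laplacian in \cite{BH11}. The second step is inspired by the principle that a boundary which is not regular enough must scatter \cite{BPS14,CV23}. It uses hole-filling and a maximal-term argument of Wiman--Valiron type. The final iteration is that of Lebeau and Robbiano \cite{LR95}.

Section \ref{s2} contains the necessary conditions and examples. Section \ref{s3} proves sufficiency and \eqref{cost}.

\section{Necessity of the Kalman rank condition}\label{s2}

From now on all spaces are complexified, and norms without an index are $L^2$ norms. Let $E_\Gamma$ be the span of the $\phi_p$ with $\gamma_p\le\Gamma$, and let $\Pi_\Gamma$ be the orthogonal projection onto $E_\Gamma^n$. By Weyl's bound and Stokes regularity, for $\Gamma\ge1$,
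\begin{equation}\label{bern}
\dim E_\Gamma\le C\Gamma,\qquad\|u\|_{H^k(\Omega)}\le C_k\Gamma^{k/2}\|u\|\quad(u\in E_\Gamma).
\end{equation}
The operator $\LL^*$ acts on $\varphi=\sum_pc_p\phi_p$, $c_p\in\Cx^n$, through the matrices $L_p=\gamma_pD^T+Q^T$. For large $p$,
\begin{equation}\label{coer}
\|L_p\|\le C\gamma_p,\qquad\re\langle L_pX,X\rangle\ge c\gamma_p|X|^2\quad(X\in\Cx^n).
\end{equation}
By duality \cite[Theorem 2.44]{Cor07}, null-controllability at time $T$ with cost $C_T$ implies
\begin{equation}\label{obs}
\|e^{-T\LL^*}\varphi\|\le C_T\|\Obs e^{-t\LL^*}\varphi\|_{L^2(0,T;\mathcal U)}\qquad\forall\varphi\in\mathcal D(\A)^n.
\end{equation}

\begin{lemma}\label{nec}
Null-controllability at some time implies \eqref{fat}, and \eqref{fat} implies \eqref{kal}.
\end{lemma}
\begin{proof}
An eigenvector in $\ker\Obs$ violates \eqref{obs}. If \eqref{kal} fails for some $p$, the Hautus lemma gives an eigenvector $X$ of $L_p$ with $B^TX=0$. Then $X\phi_p$ violates \eqref{fat}.
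\end{proof}

\begin{proposition}\label{lower}
There is $c>0$ such that \eqref{obs} forces $C_T\ge e^{c/T}$ for small $T$.
\end{proposition}
\begin{proof}
Let $\psi$ be a column of the fundamental solution of $\partial_t-D^T\Delta+Q^T$ in $\R^2$, with pole $x_0\in\Omega$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $x_0$, and put $\tilde\varphi(t)=\nabla^\perp(\chi\psi(T+t))$, where $\nabla^\perp=(-\partial_2,\partial_1)$. Then $\Obs\tilde\varphi=0$. The Gaussian bounds for $\psi$ and its derivatives \cite{Eid69} give $\|(\partial_t+\LL^*)\tilde\varphi\|\le Ce^{-c/T}$ on $(0,T)$. Together with Plancherel's formula, they also give $\|\tilde\varphi(T)\|\ge c$. By maximal regularity, $e^{-t\LL^*}\tilde\varphi(0)-\tilde\varphi(t)$ is $O(e^{-c/T})$ in $L^2(0,T;\mathcal D(\A)^n)\cap C([0,T];\mathcal H^n)$. Apply \eqref{obs} to $\tilde\varphi(0)$.
\end{proof}

For $u\in\mathcal D(\A)$, let $h(u)$ be the trace on $\partial\Omega$ of the vorticity $\partial_1u_2-\partial_2u_1$. The no-slip and divergence conditions give
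\begin{equation}\label{wall}
\partial_\nu u=h(u)\,\nu^\perp,\qquad\nu^\perp=(-\nu_2,\nu_1).
\end{equation}

\begin{lemma}\label{rellich}
There is $C$ such that, for all $u\in\mathcal D(\A)$ and $\mu\in\R$,
\[
\|\nabla u\|\le C\big(\|h(u)\|+\|(\A-\mu)u\|\big).
\]
\end{lemma}
\begin{proof}
We may take $u$ real. Put $g=(\A-\mu)u$. The field $(x\cdot\nabla)u$ is divergence-free, and it is tangent to the wall by \eqref{wall}. It is therefore orthogonal to the pressure gradient. Multiplying $g$ by it and integrating by parts gives, in dimension two,
\begin{equation}\label{relid}
\mu\|u\|^2=\frac12\int_{\partial\Omega}(x\cdot\nu)h(u)^2+\langle g,(x\cdot\nabla)u\rangle.
\end{equation}
Since $\|\nabla u\|^2=\mu\|u\|^2+\langle g,u\rangle$, we obtain $\|\nabla u\|^2\le C\|h(u)\|^2+C\|g\|\|\nabla u\|$.
\end{proof}

\noindent\textbf{Examples.}\smallskip

\noindent\textbf{Case 1: simultaneous control.} Let $D=\operatorname{diag}(d_1,\dots,d_n)$, $Q=0$ and $R=(1,\dots,1)^T$. By Vandermonde's formula, \eqref{kal} means that the $d_i$ are distinct. In a rippled domain, $n$ fluids with any distinct viscosities can thus be stopped in any time by one common wall velocity, supported in any set of positive length.\smallskip

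\noindent\textbf{Case 2: cascades.} Let $D$ be diagonal and $R=(1,0,\dots,0)^T$. Assume $q_{i,i-1}\ne0$ for $2\le i\le n$ and $q_{i,k}=0$ for $i\ge k+2$. The matrix in \eqref{kal} is then triangular and invertible, so the system is null-controllable in every rippled domain.\smallskip

\noindent\textbf{Case 3: the disc.} Let $\Omega=\DD$, $\Sigma_1=\TT$ and $R=(1,1)^T$. If $\sqrt\gamma$ is a positive zero of the Bessel function $J_1$, then $J_1(\sqrt\gamma\,r)e_\theta$ is an eigenfunction with constant pressure. Let $\phi_\gamma$ be its multiple with $h(\phi_\gamma)=1$. By \eqref{relid}, $\|\phi_\gamma\|^2=\pi/\gamma$.

If $D=I$ and $Q=\operatorname{diag}(\gamma',\gamma)$ for two such eigenvalues $\gamma\ne\gamma'$, then \eqref{kal} holds but $(\phi_\gamma,-\phi_{\gamma'})$ violates \eqref{fat}.

Now let $D=\operatorname{diag}(1,d)$ and $Q=0$. For $\varphi=(\phi_\gamma,-d^{-1}\phi_{\gamma'})$ we have
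\[
\Obs e^{-t\LL^*}\varphi=(e^{-\gamma t}-e^{-d\gamma't})\nu^\perp.
\]
The $k$-th zero of $J_1$ is asymptotic to $k\pi$. So the numbers $d>0$ for which $|\gamma-d\gamma'|<e^{-\gamma^2}$ has solutions with arbitrarily large $\gamma$ form a dense $G_\delta$ set. For these $d$, \eqref{obs} fails at every time. Yet, by Lemma \ref{rellich}, \eqref{fat} holds unless $d$ is one of the countably many ratios $\gamma_p/\gamma_{p'}$. This is the condensation mechanism of \cite{ABGT14}.

\section{Sufficiency of the Kalman rank condition and the cost}\label{s3}

Fix $\eps\in(0,1/10)$. Constants may depend on $\eps$, the domain, the control sets and the matrices.

\subsection{The wall stress is holomorphic}

We transport scalar functions to $\DD$ by $\Phi$, and put $\rho=|\Phi'|^2$. For $I\subset\R$, let $\pi_I$ be the projection onto the angular modes $e^{ik\theta}$ with $k\in I\cap\mathbb Z$, on $\DD$ or on $\TT$. Write $\pi_\Lambda=\pi_{[-\Lambda,\Lambda]}$.

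\begin{lemma}\label{hardy}
There are $C$ and $\sigma\in(0,1)$ such that, for all $u\in\mathcal D(\A)$, $\Lambda\ge1$ and $1\le j\le m$,
\[
\|\pi_\Lambda h(u)\|\le C2^\Lambda\|\mathcal S_ju\|^\sigma\|\A u\|^{1-\sigma}.
\]
\end{lemma}
\begin{proof}
We may take $u$ real. Let $\omega$ be its vorticity and $H$ the harmonic extension of $h(u)$. Then
\[
\Delta u=\nabla^\perp(\omega-H)+\nabla^\perp H.
\]
The first term lies in $\mathcal H$. The second is a gradient, because $\Omega$ is simply connected. Hence $\nabla\mathsf p=\nabla^\perp H$, which says that $F=H+i\mathsf p$ is holomorphic. We normalize $\mathsf p$ as in the definition of $\mathcal S_j$. Then $F$ belongs to the Hardy space of $\DD$, with $\|F\|_{L^2(\TT)}\le C\|\A u\|$. By \eqref{wall}, $|F|=|\mathcal S_ju|$ on $E=\Phi^{-1}(\Sigma_j)$.

For $|z|\le1/2$, bound $\log|F(z)|$ by the Poisson integral of $\log|F|$, and use Jensen's inequality on $E$ and on $\TT\setminus E$. The harmonic measure of $E$ at $z$ is at least $\sigma=|E|/(6\pi)$, so
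\[
|F(z)|\le C\|F\|_{L^2(E)}^\sigma\|F\|_{L^2(\TT)}^{1-\sigma}.
\]
This remains true for smaller $\sigma$, so one $\sigma$ serves for all $j$. Finally, $\|\pi_\Lambda h(u)\|\le2^\Lambda\|H(\cdot/2)\|_{L^2(\TT)}$.
\end{proof}

\subsection{The effect of a ripple}

Let $\phi_p$ have eigenvalue $\gamma$, stream function $\psi$ and vorticity $\omega$. In the disc,
\begin{equation}\label{eig}
\psi\in H_0^2(\DD),\qquad\Delta\psi=\rho\,\omega,\qquad\Delta(\omega+\gamma\psi)=0,
\end{equation}
and $h(\phi_p)$ is the trace of the harmonic function $\omega+\gamma\psi$. This system is coercive at high angular frequency.

\begin{lemma}\label{ell}
There are $c_0,C>0$ with the following property. Let $k_0\ge1$, $I\subset[k_0,\infty)$ and $g\in\pi_IL^2(\DD)$, and let $\gamma\in\Cx$ satisfy $|\gamma|\le c_0k_0^2$. Then
\begin{equation}\label{elleq}
\Delta\psi=\pi_I(\rho\omega)+g,\qquad\Delta(\omega+\gamma\psi)=0
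\end{equation}
has a unique solution $(\psi,\omega)\in\pi_IH_0^2(\DD)\times\pi_IL^2(\DD)$. It is holomorphic in $\gamma$, and $\|\omega\|+k_0^2\|\psi\|\le C\|g\|$.
\end{lemma}
\begin{proof}
On $\pi_IL^2$, the operator $\mathcal T=\pi_I\rho\,\pi_I$ satisfies $\min\rho\le\mathcal T\le\max\rho$. The system means that $\omega=\mathcal T^{-1}(\Delta\psi-g)$ and
\[
\langle\mathcal T^{-1}\Delta\psi+\gamma\psi,\Delta\psi'\rangle=\langle\mathcal T^{-1}g,\Delta\psi'\rangle\qquad\forall\psi'\in\pi_IH_0^2.
\]
On that space $k_0^2\|\psi\|^2\le\|\nabla\psi\|^2\le\|\psi\|\|\Delta\psi\|$. So the Lax--Milgram lemma applies if $c_0$ is small.
\end{proof}

Assume now that $\Omega$ is rippled. For large $q$, write
\[
K=K_q,\qquad N=K_{q-1},\qquad a=a_q.
\]
Then $N/K=2^{1-2q}\to0$, while $N=K^{1-o(1)}$. The symbol $O(K^{-\infty})$ denotes a quantity whose norm is at most $C_kK^{-k}$ for every $k$, uniformly in $q$ and in the eigenfunction considered. Both $a$ and $a_{q+1}/a$ are $O(K^{-\infty})$. Let $P_q$ be the sum of $P$ and the terms of index less than $q$ in \eqref{rip}. It has degree at most $N$, and uniformly on $\DD$,
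\begin{equation}\label{rhoexp}
\rho=|P_q|^2+2a\re\big(\overline{P_q}\,z^K\big)+a\,O(K^{-\infty}).
\end{equation}
Let $\rho_1$ be the restriction of $\rho$ to $\TT$.

\begin{lemma}\label{ripple}
There is $c_1>0$ and, for each large $q$, a holomorphic family of operators $\mathcal M_q(\zeta):\pi_NL^2(\TT)\to L^2(\TT)$, $|\zeta|<c_1$, with the following properties.
\begin{enumerate}
\item[(i)] If $\gamma_p^{1/2+\eps}\le K$ and $h=h(\phi_p)$, then
\[
\pi_{2N}(e^{-iK\theta}h)=a\,\mathcal M_q(\gamma_p/K^2)\pi_Nh+a\,O(K^{-\infty}).
\]
\item[(ii)] As $q\to\infty$, uniformly in $\zeta$ and $f$,
\[
\Big\|\mathcal M_q(\zeta)f+\frac{1+\sqrt{1-\zeta\rho_1}}{2\Phi'}\,f\Big\|=o(1)\|f\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use the variable $s\ge0$ defined by $z=e^{-s/K+i\theta}$, and put $\varrho=|z|^2\rho$. Then $|\varrho-\rho_1|\le Cs/K$, and the area element of $\DD$ is $K^{-1}e^{-2s/K}ds\,d\theta$.\smallskip

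\emph{Step 1: definition of $\mathcal M_q$.} Given $f\in\pi_NL^2(\TT)$, let $w(s)\in\pi_{2N}L^2(\TT)$ solve the ordinary differential equation
\begin{equation}\label{ode}
w_{ss}+K^{-2}w_{\theta\theta}+\zeta\pi_{2N}(\varrho w)=0,\qquad w(0)=f,\quad w_s(0)=-K^{-1}|\partial_\theta|f.
\end{equation}
For $c_1$ small and $q$ large, it reads $w_{ss}=\mathcal A(s)w$ with $\|\mathcal A(s)\|\le1/16$. Its solutions therefore grow at most like $Ce^{s/4}$. Hence $g=\overline{P_q}\,z^Kw$ satisfies $\|g\|_{L^2(\DD)}\le CK^{-1/2}\|f\|$, and its frequencies lie in $J=[K/2,\infty)$.

Let $(\psi^\sharp,\omega^\sharp)$ solve \eqref{elleq} with this $g$, $I=J$ and $\gamma=\zeta K^2$. Put $\Psi=K^2\psi^\sharp$ and $H^\sharp=\omega^\sharp+\zeta\Psi$. By Lemma \ref{ell},
\begin{equation}\label{apriori}
\iint e^{-2s/K}\big(|\Psi|^2+|H^\sharp|^2\big)\,ds\,d\theta\le C\|f\|^2.
\end{equation}
Let $h^\sharp$ be the trace of the harmonic polynomial $\pi_{[K/2,3K/2]}H^\sharp$. Then $\|h^\sharp\|\le C\|f\|$. We define
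\[
\mathcal M_q(\zeta)f=\pi_{2N}(e^{-iK\theta}h^\sharp).
\]
Each step of this construction is holomorphic in $\zeta$.\smallskip

\emph{Step 2: proof of (i).} Let $(\psi,\omega)$ be as in \eqref{eig}. By \eqref{bern} and the assumption on $\gamma_p$,
\begin{equation}\label{tail}
(1-\pi_N)\omega=O(K^{-\infty}),\qquad(1-\pi_N)h=O(K^{-\infty}).
\end{equation}
Near the frequency $K/2$ we need a bound that is small compared with $a$. Let $I\subset[K/4,3K/4]$ be an interval and $I'$ its $N$-neighbourhood. The pair $(\pi_I\psi,\pi_I\omega)$ solves \eqref{elleq} with source $\pi_I(\rho(1-\pi_I)\omega)$. The frequencies of $|P_q|^2$ lie in $[-N,N]$, and those of $\re(\overline{P_q}z^K)\pi_N\omega$ avoid $I$. So Lemma \ref{ell}, \eqref{rhoexp} and \eqref{tail} give
\[
\|\pi_I\omega\|^2\le C\|\pi_{I'\setminus I}\omega\|^2+a^2O(K^{-\infty}).
\]
Adding $C\|\pi_I\omega\|^2$ to both sides, we get
\[
\|\pi_I\omega\|^2\le\frac{C}{C+1}\|\pi_{I'}\omega\|^2+a^2O(K^{-\infty}).
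\]
Starting from $I=[3K/8,5K/8]$, this can be iterated $K/(8N)=4^{q-2}$ times. Since $\|\omega\|\le CK$ and $e^{-c4^q}=a\,O(K^{-\infty})$, we find
\[
\pi_{[3K/8,5K/8]}\omega=a\,O(K^{-\infty}).
\]
It follows that $(\pi_J\psi,\pi_J\omega)$ solves \eqref{elleq} with source
\begin{equation}\label{source}
\pi_J\big(\rho(1-\pi_J)\omega\big)=a\,\overline{P_q}\,z^K\pi_{2N}\omega+a\,O(K^{-\infty}).
\end{equation}

Take $\zeta=\gamma_p/K^2$ and $f=\pi_Nh$. By \eqref{eig}, $\omega_{ss}+K^{-2}\omega_{\theta\theta}+\zeta\varrho\omega=0$. Since $\psi\in H_0^2$, the Cauchy data of $\omega$ at $s=0$ are those of the harmonic extension of $h$. By \eqref{tail}, $\pi_{2N}\omega$ thus satisfies \eqref{ode} up to errors $O(K^{-\infty})$ in the data and, in $L^2(ds\,d\theta)$, in the equation. Duhamel's formula gives $z^K(\pi_{2N}\omega-w)=O(K^{-\infty})$ in $L^2(\DD)$. So \eqref{source} equals $ag+a\,O(K^{-\infty})$, and Lemma \ref{ell} yields
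\[
\pi_J(\omega+\gamma_p\psi)=aH^\sharp+a\,O(K^{-\infty}).
\]
Taking the trace of the modes in $[K-2N,K+2N]$ costs a factor $C\sqrt K$. This proves (i).\smallskip

\emph{Step 3: proof of (ii).} Put $w^0=\cos(s\sqrt{\zeta\rho_1})f$. For smooth $b$ we have
\begin{equation}\label{mult}
\|(1-\pi_{2N})(bf)\|\le CN^{-1}\|b\|_{C^2(\TT)}\|f\|.
\end{equation}
Therefore $\pi_{2N}w^0$ satisfies \eqref{ode} up to $o(1)\|f\|$ in the data and $o(1)(1+s)^2e^{s/4}\|f\|$ in the equation. Hence
\begin{equation}\label{wlim}
\|w(s)-w^0(s)\|\le o(1)e^{s/2}\|f\|.
\end{equation}
The first equation of \eqref{elleq} reads
\begin{equation}\label{Psi}
\Psi_{ss}+K^{-2}\Psi_{\theta\theta}+\zeta\pi_J(\varrho\Psi)=\pi_J(\varrho H^\sharp)+|z|^2g.
\end{equation}
Let $\kappa=\sqrt{1-\zeta\rho_1}$, so that $\re\kappa\ge3/4$. For $\chi\in\pi_{2N}L^2(\TT)$ of norm one, set
\[
W=\frac{1+\kappa}{\rho_1}\,e^{-\kappa s}e^{-iK\theta}\,\overline\chi.
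\]
For $i\le2$, the norm of $\partial_\theta^i(e^{iK\theta}W)$ in $L^2(\TT)$ is at most $CN^ie^{-s/2}$. As $N/K\to0$ and $\kappa^2-1+\zeta\rho_1=0$, both $(1-\pi_{-J})W$ and $W_{ss}+K^{-2}W_{\theta\theta}+\zeta\varrho W$ have norm $o(1)e^{-s/2}$.

Multiply \eqref{Psi} by $W$ and integrate by parts. There is no boundary term, since $\Psi\in H_0^2(\DD)$. Using \eqref{apriori} and \eqref{wlim}, we obtain
\begin{equation}\label{tested}
\iint H^\sharp\rho_1W\,ds\,d\theta+\iint\overline{\Phi'(e^{i\theta})}\,e^{-s+iK\theta}w^0W\,ds\,d\theta=o(1)\|f\|.
\end{equation}
In the first integral, the $k$-th mode of $H^\sharp$ carries the factor $e^{-ks/K}$. For $K/2\le k\le3K/2$ this factor is $e^{-s}+O(|k-K|/K)$. By the bound on $\partial_\theta(e^{iK\theta}W)$, this error and the modes $k>3K/2$ contribute $o(1)\|f\|$. We may thus replace $H^\sharp$ by $e^{-s}h^\sharp$, and the first integral becomes $\int_\TT(\mathcal M_q(\zeta)f)\overline\chi$.

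For the second integral, note that
\[
\int_0^\infty e^{-(1+\kappa)s}\cos(s\sqrt{\zeta\rho_1})\,ds=\frac{1+\kappa}{(1+\kappa)^2+1-\kappa^2}=\frac12.
\]
So it equals $\int_\TT\frac{1+\kappa}{2\Phi'}f\overline\chi$. Since $\chi$ is arbitrary, \eqref{tested} and \eqref{mult} give (ii).
\end{proof}

The next result takes the place of the spectral inequality.

\begin{proposition}\label{static}
Let $L,M\ge0$ be integers. Assume that $\Omega$ is rippled or that $L=0$. For all large $\Gamma$, all $u\in E_\Gamma$ and all $j$,
\[
\max_{l\le L}\|h(\A^lu)\|\ge\Gamma^{-M}\|u\|\quad\Longrightarrow\quad\|\mathcal S_ju\|\ge\exp(-\Gamma^{1/2+3\eps})\|u\|.
\]
\end{proposition}
\begin{proof}
Let $\|u\|=1$ and $h_l=h(\A^lu)$, so that $\|h_l\|\le C\Gamma^{l+1}$. If $L=0$, then \eqref{bern} gives $\|\pi_\Lambda h_0\|\ge c\Gamma^{-M}$ for $\Lambda=\Gamma^{1/2+\eps}$, and Lemma \ref{hardy} concludes.

Let $\Omega$ be rippled. Consider the indices $q$ with $\Gamma^{1/2+\eps}\le K_q\le\Gamma^{1/2+2\eps}$. Their number tends to infinity with $\Gamma$. Expand $\mathcal M_q(\zeta)=\sum_l\zeta^l\mathcal M_{q,l}$. By Lemma \ref{ripple}(ii) and Cauchy's estimates, $\|\mathcal M_{q,l}\|\le Cc_1^{-l}$. No Taylor coefficient of $1+\sqrt{1-x}$ vanishes. So, for each fixed $l$, there is $\delta_l>0$ such that $\|\mathcal M_{q,l}f\|\ge\delta_l\|f\|$ for large $q$. Summing Lemma \ref{ripple}(i) over the eigenfunctions present in $u$ gives
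\begin{equation}\label{series}
a^{-1}\pi_{2N}(e^{-iK\theta}h_0)=\sum_{l\ge0}K^{-2l}\mathcal M_{q,l}\pi_Nh_l+O(K^{-\infty}).
\end{equation}

Put $t_l=K^{-2l}\|h_l\|$. Then $\max_{l\le L}t_l\ge c\Gamma^{-M-2L}$ and $t_l\le C\Gamma^{1-2\eps l}$. Fix $L'\ge L$, independent of $\Gamma$, such that the terms with $l>L'$ in \eqref{series} sum to $o(\Gamma^{-M-2L})$. For $l\le L'$ we have $\pi_Nh_l=h_l+O(K^{-\infty})$.

If $l\ne l'$ and $h_l,h_{l'}\ne0$, then $t_l/t_{l'}$ lies in $[2^{-q},2^q]$ for at most one $q$. Indeed, $K_{q'}^2/K_q^2>2^{q+q'}$ when $q'>q$. We can therefore choose $q$ so that the largest of $t_0,\dots,t_{L'}$ is at least $2^q$ times each of the others. The corresponding term dominates \eqref{series}, and
\[
\|\pi_{2K}h_0\|\ge c\,a\,\Gamma^{-M-2L}.
\]
As $\log(1/a)\le C\log^2\Gamma$ and $K\le\Gamma^{1/2+2\eps}$, Lemma \ref{hardy} concludes again.
\end{proof}

\begin{lemma}\label{kf}
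Assume \eqref{kal}. If $\Omega$ is rippled, then \eqref{fat} holds. If $(D,Q)$ is non-resonant, then \eqref{fat} holds for all but finitely many $\lambda$.
\end{lemma}
\begin{proof}
Let $\LL^*\varphi=\lambda\varphi$ and $\Obs\varphi=0$. By \eqref{coer}, $\varphi=\sum c_p\phi_p$ is a finite sum, and $L_pc_p=\lambda c_p$. It suffices to show that $u=b_j\cdot\varphi$ vanishes for each $j$. Then $B^Tc_p=0$, and $c_p=0$ by \eqref{kal}.

If $\Omega$ is rippled, letting $\Gamma\to\infty$ in Proposition \ref{static} shows that $h(\A^lu)=0$ for all $l$. So the component of $u$ in each eigenspace of $\A$ has zero wall vorticity, and it vanishes by Lemma \ref{rellich}.

If $(D,Q)$ is non-resonant and $|\lambda|$ is large, the $\gamma_p$ present in $\varphi$ are large and lie in an interval of bounded length. Lemma \ref{hardy} gives $h(u)=0$, and Lemma \ref{rellich} gives $u=0$. Finally, a bounded set contains only finitely many eigenvalues of $\LL^*$.
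\end{proof}

\subsection{Spectral localization}

A \emph{window} is an interval of length at most $\Gamma^{1/2-2\eps}$ contained in $[\Gamma^{1-2\eps},\Gamma]$. A field \emph{occupies $r$ windows} if the eigenvalues $\gamma_p$ present in it lie in a union of $r$ windows.

\begin{lemma}\label{windows}
For each $r\ge1$ there are $L$ and $M$, with $L=0$ if $r=1$, such that for large $\Gamma$ every $u$ occupying $r$ windows satisfies $\max_{l\le L}\|h(\A^lu)\|\ge\Gamma^{-M}\|u\|$.
\end{lemma}
\begin{proof}
Put $\delta=\Gamma^{1/2-3\eps/2}$. A field $u'$ occupying any number of windows satisfies $\|\nabla u'\|\ge\Gamma^{1/2-\eps}\|u'\|$. By Lemma \ref{rellich},
\begin{equation}\label{quasi}
\|(\A-\mu)u'\|\le\delta\|u'\|\quad\Longrightarrow\quad\|h(u')\|\ge\|u'\|.
\end{equation}
This settles $r=1$. For $r>1$ we argue by induction. Take $\mu$ in the first window, set $u_k=(\A-\mu)^ku$, and let $k_0$ be a large fixed integer. By the binomial formula, it suffices to prove the conclusion for some $u_k$ with $k\le k_0$ and $\|u_k\|\ge\|u\|$.

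If $\|u_{k+1}\|\le\delta\|u_k\|$ for some $k<k_0$, apply \eqref{quasi} to the first such $u_k$. Otherwise $\|u_{k_0}\|\ge\delta^{k_0}\|u\|$, and the part of $u_{k_0}$ in the first window has norm at most $\Gamma^{-\eps k_0/2}\|u_{k_0}\|$. The rest occupies $r-1$ windows, so the induction hypothesis applies to it. The map $h\circ\A^l$ has norm at most $C\Gamma^{l+1}$ on $E_\Gamma$. Hence the conclusion passes to $u_{k_0}$ if $k_0$ is large enough.
\end{proof}

For large $\gamma$, the eigenvalues of $\gamma D+Q$ are given by convergent Puiseux series. Keeping only the positive powers, we obtain at most $n$ distinct finite sums
\[
\lambda_\alpha(\gamma)=d_\alpha\gamma+\sum_{0<\kappa<1}d_{\alpha,\kappa}\gamma^\kappa.
\]
Here $d_\alpha$ is an eigenvalue of $D$, so $\re d_\alpha>0$. Each eigenvalue lies within a fixed distance $C_0$ of some $\lambda_\alpha(\gamma)$, and $|\lambda_\alpha-\lambda_{\alpha'}|\to\infty$ for $\alpha\ne\alpha'$.

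\begin{lemma}\label{geom}
There are $c,\gamma_*>0$ with the following property. Let $(\mu_i)$ be a finite family of points on the curves $\lambda_\alpha([\gamma_*,\infty))$, let $w_i\in\R$, and let $\tau>0$. Then there are an index $i_0$ and a segment $S\subset\{|z|\le\tau\}$ of length $c\tau$ such that $i_0$ maximizes $w_i+\re(z\mu_i)$ for every $z\in S$.
\end{lemma}
\begin{proof}
Group the curves according to their direction $e=d_\alpha/|d_\alpha|$. Let $m_e(z)$ be the maximum of $w_i+\re(z\mu_i)$ over the group $e$. For large $\gamma_*$, each group lies in a narrow cone around its direction. So for $e\ne e'$ there is a fixed open sector of numbers $\xi$ such that $\re(\xi\mu)\ge0$ on the group $e$ and $\re(\xi\mu)\le0$ on the group $e'$. If $m_e\ge m_{e'}$ at the centre of a disc, the same inequality therefore holds on a subdisc of comparable radius. Treating the pairs in turn, we find a disc of radius $c'\tau$ on which a single group achieves the maximum. We keep only this group and rotate so that $e=1$.

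Its curves are graphs $\operatorname{Im}\mu=g_\alpha(\re\mu)$, where $g_\alpha$ has a convergent Puiseux expansion. Either $g_\alpha=0$, or its leading term has an exponent in $(0,1)$. On a half-line $[x_0,\infty)$, distinct graphs are therefore strictly ordered, each has a constant sign, the nonnegative ones are concave and the negative ones are convex. We take $\gamma_*$ so large that all the points have real part at least $x_0$.

Let $i_0$ be a maximizer at the centre $z_0$ of the disc. By symmetry, assume that $\mu_{i_0}$ lies on a nonnegative graph. The tangent at $\mu_{i_0}$ provides $\xi$, with $|\xi|=1$, such that $\re\xi(\mu-\mu_{i_0})\le0$ on that graph and on all lower ones. Put $z_1=z_0+c'\tau\xi/n$. If $i_0$ is a maximizer at $z_1$, it is one on the whole segment $[z_0,z_1]$, and we are done. Otherwise every maximizer at $z_1$ lies on a strictly higher graph, which is again concave, and we restart from $z_1$. The process stops after at most $n$ steps.
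\end{proof}

From now on,
\[
\beta=\tfrac12+4\eps,\qquad\tau=\Gamma^{\beta-1}.
\]

\begin{lemma}\label{loc}
Let $\Gamma$ be large, and let $\varphi\in E_\Gamma^n\setminus\{0\}$ satisfy $\Pi_{\Gamma^{1-2\eps}}\varphi=0$. There is a complex measure $\mathfrak m$ on $\{|z|\le\tau\}$, of total variation at most $e^{C\Gamma^\beta}$, such that $f(\lambda)=\int e^{z\lambda}d\mathfrak m(z)$ satisfies
\begin{equation}\label{split}
f(\LL^*)\varphi=\xi+\eta,\qquad\|\xi\|\ge e^{-C\Gamma^\beta}\|\varphi\|,\qquad\|\eta\|\le C_k\Gamma^{-k}\|\xi\|\quad\forall k,
\end{equation}
where $\xi$ occupies $n$ windows. If $(D,Q)$ is non-resonant, $\xi$ occupies one window.
\end{lemma}
\begin{proof}
Let $\mathcal B_{p,\alpha}$ be the closed disc of radius $C_0+1$ centred at $\lambda_\alpha(\gamma_p)$, and let $V_{p,\alpha}$ be the corresponding spectral subspace of $L_p$. By Cauchy's formula and Cramer's rule, the spectral projection onto $V_{p,\alpha}$ has norm at most $C\Gamma^{n-1}$. For the same reason, if $F$ is holomorphic near $\mathcal B_{p,\alpha}$, then
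\begin{equation}\label{calc}
\|F(L_p|_{V_{p,\alpha}})\|\le C\Gamma^{n-1}\sup_{\mathcal B_{p,\alpha}}|F|.
\end{equation}

Write $\varphi=\sum c_{p,\alpha}\phi_p$ with $c_{p,\alpha}\in V_{p,\alpha}$, omitting zero terms. Apply Lemma \ref{geom} to the points $\lambda_\alpha(\gamma_p)$ with weights $\log|c_{p,\alpha}|$. Let $\lambda_*$ and $c_*$ be the selected point and coefficient, and let $z(t)$, $0\le t\le1$, be an affine parametrization of $S$. Then
\begin{equation}\label{dom}
|c_{p,\alpha}|\,\big|e^{z(t)(\lambda_\alpha(\gamma_p)-\lambda_*)}\big|\le|c_*|\qquad\text{for all }p,\alpha,t.
\end{equation}
In particular, $|c_*|\ge e^{-C\Gamma^\beta}\|\varphi\|$. Fix $\chi\in C_c^\infty(0,1)$ with integral one, and set
\[
f(\lambda)=\int_0^1\chi(t)e^{z(t)(\lambda-\lambda_*)}\,dt.
\]
Let $\xi$ consist of the terms of $f(\LL^*)\varphi$ with $|\lambda_\alpha(\gamma_p)-\lambda_*|\le\Gamma^{1/2-3\eps}$, and let $\eta$ be the rest. Since $\re\lambda_\alpha'\ge c$, each $\alpha$ contributes at most one window to $\xi$. In the non-resonant case the curves are distinct rays, and only one of them contributes.

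On the disc centred at $\lambda_*$ we have $f=1+O(\tau)$. Applying \eqref{calc} to $1/f$ gives $\|\xi\|\ge\Gamma^{-C}|c_*|$. For a term of $\eta$, integrate by parts $k$ times in $t$ and use \eqref{dom}. This gives
\[
|c_{p,\alpha}|\sup_{\mathcal B_{p,\alpha}}|f|\le C_k(\tau\Gamma^{1/2-3\eps})^{-k}|c_*|=C_k\Gamma^{-\eps k}|c_*|.
\]
The bound on $\eta$ follows from \eqref{calc} and \eqref{bern}.
\end{proof}

\subsection{The Lebeau--Robbiano strategy}

We measure the observation by a seminorm that does not depend on $\Gamma$:
\[
[\varphi]=\sup_{i\ge0}\frac{\|\Obs(\LL^*)^i\varphi\|}{(i!)^{1/\beta}}.
\]

\begin{lemma}\label{gev}
Let $\Gamma\ge1$ and $\varphi\in E_\Gamma^n$, with $\|\varphi\|=1$. Then $[\varphi]\le e^{C\Gamma^\beta}$. Moreover:
\begin{enumerate}
\item[(i)] $[\varphi]\le e^{C\Gamma^\beta}\|\Obs e^{-t\LL^*}\varphi\|_{L^2(0,\tau;\mathcal U)}^{\sigma'}$ for an absolute constant $\sigma'>0$;
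\item[(ii)] if $F$ is entire and $|F(\lambda)|\le Ae^{2\tau|\lambda|}$, then $\|\Obs F(\LL^*)\varphi\|\le Ae^{C\Gamma^\beta}[\varphi]^{\beta/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound follows from $\|\Obs(\LL^*)^i\varphi\|\le(C\Gamma)^{i+1}$.

For (i), let $G(z)=\int_0^z\Obs e^{-t\LL^*}\varphi\,dt$. This entire function is bounded by $e^{C\Gamma^\beta}$ for $|z|\le2\tau$. On $[0,\tau]$ it is bounded by $\delta=\|\Obs e^{-t\LL^*}\varphi\|_{L^2(0,\tau;\mathcal U)}$. By the two-constants theorem, $\|G(z)\|\le e^{C\Gamma^\beta}\delta^{\sigma'}$ for $|z|\le\tau$. Cauchy's estimates give (i), because $(i+1)!\,\tau^{-i-1}(i!)^{-1/\beta}\le e^{C\Gamma^\beta}$ for all $i$.

For (ii), the $i$-th Taylor coefficient of $F$ has modulus at most $A(2e\tau)^i/i!$. Interpolating between the two available bounds, we have
\[
\|\Obs(\LL^*)^i\varphi\|\le C\Gamma\,[\varphi]^{\beta/2}\sqrt{i!}\,(C\Gamma)^{i(1-\beta/2)}.
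\]
It remains to use $\sum_i(C\Gamma^{\beta/2})^i/\sqrt{i!}\le e^{C'\Gamma^\beta}$.
\end{proof}

\begin{proposition}\label{low}
Assume \eqref{fat}, and assume that $\Omega$ is rippled or that $(D,Q)$ is non-resonant. Put $\beta'=\beta+\eps$. Then, for all $\Gamma\ge1$ and $\varphi\in E_\Gamma^n$,
\begin{equation}\label{lowobs}
\|\varphi\|\le e^{C\Gamma^{\beta'}}\|\Obs e^{-t\LL^*}\varphi\|_{L^2(0,\Gamma^{\beta'-1};\,\mathcal U)}.
\end{equation}
\end{proposition}
\begin{proof}
The kernel of $[\cdot]$ in $E_\Gamma^n$ is an $\LL^*$-invariant subspace of $\ker\Obs$, so it is trivial by \eqref{fat}. Let $\ell(\Gamma)$ be the least nonnegative number such that $\|\varphi\|\le e^{\ell(\Gamma)}[\varphi]$ on $E_\Gamma^n$. By Lemma \ref{gev}(i), it suffices to prove $\ell(\Gamma)\le C\Gamma^{\beta'}$. We first show that, for large $\Gamma$,
\begin{equation}\label{rec}
\ell(\Gamma)\le Cx\log x,\qquad\text{where }x=\ell(\Gamma^{1-\eps})+\Gamma^\beta.
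\end{equation}

Let $\varphi\in E_\Gamma^n$ with $\|\varphi\|=1$. Suppose that $\|\varphi-\Pi_{\Gamma^{1-\eps}}\varphi\|\le e^{-C_1x}$. If the constant $C_1$ is large enough, then
\[
[\varphi]\ge\tfrac12e^{-x}-e^{C\Gamma^\beta-C_1x}\ge e^{-2x}.
\]

In the opposite case, let $k=\lceil x\rceil$ and write $(\LL^*)^k\varphi=\varphi_1+\varphi_2$, where $\varphi_2=\Pi_{\Gamma^{1-2\eps}}(\LL^*)^k\varphi$. By \eqref{coer}, for large $\Gamma$,
\[
\|\varphi_1\|\ge(c\Gamma^{1-\eps})^ke^{-C_1x}\ge1,\qquad\|\varphi_2\|\le(C\Gamma^{1-2\eps})^k\le\Gamma^{-\eps x/2}\|\varphi_1\|.
\]
Apply Lemma \ref{loc} to $\varphi_1$. The operator $f(\LL^*)$ has norm at most $e^{C\Gamma^\beta}$ on $E_\Gamma^n$, and $x\ge\Gamma^\beta$. So $f(\LL^*)\varphi_2$ can be absorbed in the remainder of \eqref{split}. We obtain
\[
f(\LL^*)(\LL^*)^k\varphi=\xi+\eta,\qquad\|\xi\|\ge e^{-C\Gamma^\beta},
\]
where $\|\eta\|/\|\xi\|$ decays faster than any power of $\Gamma$.

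By Lemma \ref{nec}, \eqref{kal} holds. The Gram determinant of the rows of the Kalman matrix is a polynomial in $\gamma_p$ that vanishes at no $\gamma_p$. It is therefore bounded below on the spectrum of $\A$. Hence there are $i<n$ and $j\le m$ with
\[
\|b_j\cdot(\LL^*)^i\xi\|\ge\Gamma^{-C}\|\xi\|.
\]
Lemma \ref{windows} applies to the field $b_j\cdot(\LL^*)^i\xi$, with $r=1$ in the non-resonant case and $r=n$ otherwise. As $\eta$ is negligible, its conclusion holds, with $M+1$ in place of $M$, for
\[
u=b_j\cdot F(\LL^*)\varphi,\qquad F(\lambda)=\lambda^{k+i}f(\lambda).
\]
We also have $\|u\|\ge e^{-C\Gamma^\beta}$. Proposition \ref{static} now gives
\[
\|\Obs F(\LL^*)\varphi\|\ge\|\mathcal S_ju\|\ge e^{-C\Gamma^\beta}.
\]
Since $1/\tau\le x$, we have $|F(\lambda)|\le e^{Cx\log x}e^{2\tau|\lambda|}$. By Lemma \ref{gev}(ii), $[\varphi]\ge e^{-Cx\log x}$. This proves \eqref{rec}.

Put $\vartheta(\Gamma)=\log(2+\ell(\Gamma))/\log\Gamma$, which is locally bounded on $[2,\infty)$. From \eqref{rec} and $x\log x\le Cx^{1+\eps}$, we get
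\[
\vartheta(\Gamma)\le\max\big\{(1-\eps^2)\vartheta(\Gamma^{1-\eps}),\,(1+\eps)\beta\big\}+\frac C{\log\Gamma}.
\]
So $\vartheta$ is bounded, and $\limsup\vartheta\le(1+\eps)\beta<\beta'$. This gives $\ell(\Gamma)\le C\Gamma^{\beta'}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
Lemma \ref{nec} gives necessity in both theorems, and Lemma \ref{kf} gives the last assertion of Theorem \ref{th2}. For sufficiency, \eqref{fat} holds by assumption or by Lemma \ref{kf}. So \eqref{lowobs} is available, with $\beta'=1/2+5\eps<1$. We may assume that $T$ is small.

Let $\Gamma_k=2^k\Gamma_0$ and $\tau_k=\Gamma_k^{\beta'-1}$, with $\Gamma_0$ large. Start from $Y_0=y_0$, and suppose that the state $Y_k\in\mathcal X$ has been reached. By \eqref{lowobs} and finite-dimensional duality, some control $v_k$ cancels the projection of the state on $E_{\Gamma_k}^n$ in time $\tau_k$. Both $\|v_k\|$ and the $\mathcal X$ norm of the resulting state are at most $e^{C_2\Gamma_k^{\beta'}}\|Y_k\|_{\mathcal X}$. We then let the system evolve freely for a time $A\tau_k$, and call the new state $Y_{k+1}$. By \eqref{coer}, a fixed large $A$ ensures that
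\[
\|Y_{k+1}\|_{\mathcal X}\le e^{-3C_2\Gamma_k^{\beta'}}\|Y_k\|_{\mathcal X}.
\]
Hence $Y_k\to0$ and $\sum_k\|v_k\|\le Ce^{C_2\Gamma_0^{\beta'}}\|y_0\|$.

The total duration is $C_3\Gamma_0^{\beta'-1}$, and we choose $\Gamma_0$ so that it equals $T/2$. By continuity in $\mathcal X$, $Y(T/2)=0$, and we extend the control by zero. Its norm is at most
\[
C\exp\big(CT^{-\beta'/(1-\beta')}\big)\|y_0\|.
\]
Taking real parts gives a real control. Since $\beta'/(1-\beta')\to1$ as $\eps\to0$, this proves \eqref{cost}.
\end{proof}

\end{document}
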